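# EXACT MINIMAX AND ADAPTIVE ESTIMATION OF INTEGRATED SQUARED DENSITY DERIVATIVES BY WAVELETS IN THE SPARSE ZONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\int (f^{(d)})^2$, $d\ge1$, from an i.i.d. sample whose density $f$ lies in an $L^p$-Sobolev ball of order $s$ on the line. When $p\ge1$ and $\sigma=s+\frac12-\frac1p$ satisfies $d<\sigma<2d/p$, we determine the minimax mean squared error over all estimators, including its asymptotic constant. Its order is $(\log n/n)^{2(1-d/\sigma)}$, and a wavelet estimator attains it. A second wavelet estimator, which does not depend on the ball, is efficient at smooth compactly supported densities and exceeds the minimax risk on each of these balls by the asymptotic factor $4(4d+1-2\sigma)^{2(1-d/\sigma)}$. No estimator with risk $O(1/n)$ at those densities has a smaller factor. We also correct the mean squared error formula of Prakasa Rao (1999).

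*Key words and Phrases:* Integrated squared density derivative; Exact minimax constant; Adaptive estimation; Wavelets.

*AMS Subject classification:* Primary 62G07; Secondary 62G20.

## 1. Introduction

The functional $I_d(f)=\int_{-\infty}^\infty f^{(d)}(x)^2dx$ measures the roughness of a density $f$, and estimates of it are needed for bandwidth selection (cf. Hall and Marron (1987)). Bickel and Ritov (1988) showed that, under Hölder-type smoothness $s$, efficient estimation is possible for $s>2d+\frac14$, and that the best order of the mean squared error below this value is $n^{-8(s-d)/(4s+1)}$. More general functionals were treated by Birgé and Massart (1995) and Laurent (1997). Adaptive rates were studied by Efromovich and Low (1996), Laurent (2005) and Giné and Nickl (2008) for $d=0$, and energy functionals on the sphere by Durastanti (2026).

Less is known about constants when the rate is slower than $1/n$. In Gaussian white noise, Donoho and Nussbaum (1990) found the best constant among quadratic estimators over Sobolev ellipsoids, and Klemelä (2006) found a sharp adaptive constant over $\ell_4$ bodies. The work closest to ours is that of Cai and Low (2005, 2006), who treated $d=0$ in white noise over Besov bodies with $p<2$. They obtained efficiency for $s>1/(2p)$. Below that value they obtained the minimax and adaptive rates, which differ by a power of $\log n$, but not the constants.

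Prakasa Rao (1999) proposed a wavelet estimator of $I_d(f)$ and stated a precise asymptotic expression for its mean squared error. That statement needs correction, and Theorem 4.1 gives the correct expression for every density with $f,f^{(d)}\in L^2$. Our main purpose is to find such an expression for the best of *all* estimators. We do this over $L^p$-Sobolev balls with $p\ge1$ and $d<s+\frac12-\frac1p<2d/p$. This range, which we call the sparse zone, is empty for $d=0$. For $d=1$ it includes the densities whose derivative has total variation at most $L$. Theorem 4.2 gives the exact minimax risk in this zone. Theorem 4.3 gives the exact price of doing better at smooth densities, which here is a constant factor and not a logarithm. We know of no earlier published determination of either constant.

Several ideas are borrowed. Thresholding was applied to quadratic functionals by Gayraud and Tribouley (1999) and by Cai and Low, and neighbouring coefficients were used for thresholding by Cai and Silverman (2001). Constants given by extremal problems go back to Korostelev (1993) and Donoho (1994) for sup-norm loss. The role of the largest density value in such constants was found by Korostelev and Nussbaum (1999). Section 6 uses a profile decomposition in the manner of Gérard (1998) and Jaffard (1999). The lower bounds combine a single peak at an unknown position (cf. Ingster and Suslina (2000)) with a constrained risk argument (cf. Brown and Low (1996)).

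## 2. Wavelets and Sobolev Balls

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. For any $w$, put $w_{jk}(x)=2^{j/2}w(2^jx-k)$, and let $w_{jk}^{(d)}$ be the $d$-th derivative of $w_{jk}$. Except in Theorem 4.1, $\phi$ and $\psi$ are compactly supported and of class $C^r$ with $r\ge2d+1$, and $\psi$ is orthogonal to polynomials of degree less than $r$ (cf. Daubechies (1992)). For bounded $w$ with compact support,
$$\Big\|\sum_kc_kw_{jk}\Big\|_2\le C\|c\|_{\ell^2},\qquad \Big\|\sum_kc_kw_{jk}\Big\|_\infty\le C2^{j/2}\|c\|_{\ell^\infty}.\tag{2.1}$$

**DEFINITION 2.1.** Let $m=\lceil s\rceil$ and let $\Delta_t^m$ be the $m$-th forward difference with step $t$. For continuous $f$, put $[f]=\|f^{(s)}\|_p$ if $s$ is an integer; for $p=1$ this means the total variation of the measure $f^{(s)}$. Otherwise put
$$[f]^p=\int_0^\infty\!\!\int_{-\infty}^\infty|\Delta_t^mf(x)|^p\,t^{-sp-1}dx\,dt .$$
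The ball $\mathcal F=\mathcal F(s,p,L)$, $L>0$, consists of all continuous probability densities with $[f]\le L$.

Write $\sigma=s+\frac12-\frac1p$ and $\theta=d/\sigma$. Except in Theorem 4.1 we assume

(A1) $d\ge1$, $1\le p\le2$, $s\le r$ and $\sigma>d$.

We consider two zones:

(A2) $\sigma p<2d$;

(A3) $s>2d+1/(2p)$.

Under (A2) we have $p<2$ and $\sigma<2d$, and $s\le r$ holds automatically. Under (A3) we have $\sigma>2d$. For both forms of the seminorm,
$$[f(\cdot/h)]=h^{1/2-\sigma}[f],\qquad \frac1h\int_0^h\|\Delta_t^mf\|_p^p\,dt\le h^{sp}[f]^p.\tag{2.2}$$

**LEMMA 2.1.** *Let $w$ be bounded, supported in $[-T,T]$ with $T\ge1$, and orthogonal to polynomials of degree less than $m$. Then, for every integer $j$,*
$$\Big(\sum_k|\langle f,w_{jk}\rangle|^p\Big)^{1/p}\le C\|w\|_\infty T^{s+1}2^{-j\sigma}[f].$$

PROOF. Whitney's inequality (cf. DeVore and Lorentz (1993), Chapter 6) states that, on an interval $U$ of length $h$, some polynomial $P$ of degree less than $m$ satisfies
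$$\int_U|f-P|^p\le Ch^{-1}\int_0^h\!\!\int_U|\Delta_t^mf|^pdx\,dt.$$
Take $U=2^{-j}[k-T,k+T]$ and apply Hölder's inequality to $\langle f-P,w_{jk}\rangle$. Each point lies in at most $3T$ of these intervals, so summation over $k$ and (2.2) give the result. □

By Lemma 2.1 and (2.1), the part of $f$ at level $j\ge0$ has $H^d$ norm at most $C2^{j(d-\sigma)}[f]$. The projection on the span of the $\phi_{0k}$ has $H^d$ norm at most $C\min(\|f\|_1,\|f\|_2)$. Hence $\mathcal F$ is bounded in $H^d$. Its members are therefore uniformly bounded, uniformly Hölder of order $\frac12$, and vanish at infinity. It also follows that the next two constants are finite.

**DEFINITION 2.2.** Put
$$G=\sup\{\|g^{(d)}\|_2^2:\|g\|_2\le1,\ [g]\le1\},\qquad H=\sup\{\|f\|_\infty:f\in\mathcal F(s,p,1)\}.$$
With $\alpha=2(1-\theta)/(2\sigma+1)$, put
$$\Omega=GH^{1-\theta}\max_{a^p+b^p\le L^p}a^\alpha b^{2\theta}=GH^{1-\theta}L^{\alpha+2\theta}\left\{\frac{\alpha^\alpha(2\theta)^{2\theta}}{(\alpha+2\theta)^{\alpha+2\theta}}\right\}^{1/p},$$
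where $a,b\ge0$, and
$$\omega_n(\gamma)=\Omega\Big(\frac{\gamma\log n}{\sigma n}\Big)^{1-\theta}.$$

By dilation, $G$ and $H$ are the best constants in
$$\|g^{(d)}\|_2^2\le G\|g\|_2^{2(1-\theta)}[g]^{2\theta},\qquad \|f\|_\infty\le H[f]^{2/(2\sigma+1)}.\tag{2.3}$$
The second inequality extends from densities to all $f\ge0$ with $c=\int f\in(0,1]$, on applying it to $f(cx)$.

**LEMMA 2.2.** *The suprema $G$ and $H$ are unchanged if they are restricted to $C_c^\infty$. In $G$ one may also require $\int g=0$.*

PROOF. Let $\mu$ be a $C^\infty$ density supported in $[1,2]$ and let $\mu_T=T^{-1}\mu(\cdot/T)$. Convolution with $\mu_T$ does not increase $\|\cdot\|_2$ or $[\cdot]$. As $T\to0$ it converges in $H^d$ and uniformly. A mollified $L^p$ function belongs to $W^{r+1,p}$ and is approximated there by multiplying it by smooth cut-offs. The norm of this space dominates all the norms in Definition 2.2. After renormalization, this settles $H$.

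For $G$, it remains to approximate a mollified $g$ by $L^p$ functions. By (2.2),
$$(-1)^m\int\Delta_t^mg\;\mu_T(t)\,dt=g-g*\tilde\mu_T$$
belongs to $L^p$; here $\tilde\mu_T$ is the dilate of a fixed $C_c^\infty$ function. As $T\to\infty$, $g*\tilde\mu_T\to0$ in $H^d$. Also $u*\tilde\mu_T\to0$ in $L^p$ for $u\in L^p$, provided $\int u=0$ when $p=1$. The proviso holds for $u=g^{(s)}$ and $u=\Delta_t^mg$, since otherwise the Fourier transform of $g$ would not be square integrable near zero. Thus $[g*\tilde\mu_T]\to0$, by dominated convergence in the non-integer case.

Finally, subtract $(\int g)\mu_T$ from the resulting $C_c^\infty$ function $g$. All the norms in the definition of $G$ tend to zero for this correction as $T\to\infty$. □

## 3. Estimation by Wavelet Thresholding

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Put $a_{\ell k}=\langle f^{(d)},\phi_{\ell k}\rangle$ and $b_{jk}=\langle f^{(d)},\psi_{jk}\rangle=(-1)^dE\psi_{jk}^{(d)}(X_1)$, so that
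$$I_d(f)=\sum_ka_{\ell k}^2+\sum_{j\ge\ell}\sum_kb_{jk}^2.\tag{3.1}$$
The estimator of Prakasa Rao (1999) is
$$\hat I_{\ell,K}=\frac1{n(n-1)}\sum_{i\ne i'}Q(X_i,X_{i'}),\qquad Q(x,y)=\sum_{|k|\le K}\phi_{\ell k}^{(d)}(x)\phi_{\ell k}^{(d)}(y).\tag{3.2}$$
Its mean is $\sum_{|k|\le K}a_{\ell k}^2$. We allow $K=\infty$.

We add to (3.2) estimates of those $b_{jk}^2$ near which the data show a peak. A peak of arbitrary shape is spread over several coefficients, so the test uses a slowly growing group of them. For $n\ge16$ let
$$\ell=\Big\lfloor\frac{\log_2(n/\log n)}{4d+1}\Big\rfloor,\quad J=\Big\lfloor\frac{\log_2n}2\Big\rfloor,\quad R=\lceil\log\log\log n\rceil,\quad\eta=\frac1R,\quad\epsilon=\sqrt{\frac{\log n}n},\tag{3.3}$$
and let $\Lambda=\{\lambda=(j,k):\ell\le j\le J,\ k\in\mathbb Z\}$. Let $W$ consist of $\pm\psi^{(d)}/\|\psi^{(d)}\|_2$ and the unit vectors in the span of $\{\psi_{il}:|i|,|l|\le R\}$. Define
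$$\hat b_\lambda=\frac{(-1)^d}n\sum_{i=1}^n\psi_\lambda^{(d)}(X_i),\qquad \hat S_\lambda=\sup_{w\in W}\frac1n\sum_{i=1}^nw_\lambda(X_i).$$
Thus $\hat S_\lambda$ is the larger of a multiple of $|\hat b_\lambda|$ and the Euclidean norm of $(2R+1)^2$ sample means.

Let $\hat M$ be the maximum of the histogram with bin width $n^{-1/2}$. For $0<\rho\le1$, put
$$x_j=\max\{j\log2,\ (4d+1)j\log2-(2-\rho)\log n\},$$
$$\hat\Lambda=\{\lambda\in\Lambda:n\hat S_\lambda^2>2(\hat M+3\eta)x_j\}.$$
Our estimator is
$$\tilde I_\rho=\hat I_{\ell,\infty}+\sum_{\lambda\in\hat\Lambda}\hat b_\lambda^2.\tag{3.4}$$
It has finitely many nonzero terms and does not involve $s$, $p$ or $L$.

Below, $c$ and $C$ are positive constants independent of $n$ and of $f\in\mathcal F$. The letter $\beta$ denotes a positive quantity bounded by $C^R$, and hence by $(\log n)^{o(1)}$. All three may change from line to line. Note that $c\log n\le x_j\le C\log n$ on $\Lambda$. Each $w\in W$ is bounded by $\beta$ and supported in $[-\beta,\beta]$.

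Put
$$\xi(u)=\frac1n\sum_iu(X_i)-\int uf,\qquad S_\lambda=\sup_{w\in W}\langle f,w_\lambda\rangle,\qquad Z_\lambda=\sup_{w\in W}\xi(w_\lambda).$$
Since $W$ is symmetric,
$$|\hat S_\lambda-S_\lambda|\le Z_\lambda,\qquad|b_\lambda|\le C2^{jd}S_\lambda,\qquad|\hat b_\lambda-b_\lambda|\le C2^{jd}Z_\lambda.\tag{3.5}$$
Lemma 2.1, applied to the functions generating $W$, gives
$$\|(b_{jk})_k\|_{\ell^p}\le C2^{j(d-\sigma)},\qquad\|(S_{jk})_k\|_{\ell^p}\le\beta2^{-j\sigma}.\tag{3.6}$$

## 4. Computation of the Mean Squared Error

We begin with (3.2), for arbitrary $\ell$ and $K$. Let $q=\sum_{|k|\le K}a_{\ell k}\phi_{\ell k}^{(d)}$. Hoeffding's formula is
$$\operatorname{var}\hat I_{\ell,K}=\frac{4(n-2)}{n(n-1)}\operatorname{var}q(X_1)+\frac2{n(n-1)}\operatorname{var}Q(X_1,X_2).\tag{4.1}$$
With $w_i(x)=\phi^{(d)}(x)\phi^{(d)}(x-i)$, a change of variable gives
$$EQ(X_1,X_2)^2=2^{\ell(4d+1)}\sum_i\ \sum_{k:\,|k|,|k+i|\le K}\langle f,(w_i)_{\ell k}\rangle^2.\tag{4.2}$$
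By the Cauchy–Schwarz inequality,
$$\sum_k\langle f,w_{\ell k}\rangle^2\le\|w\|_1\|f\|_2^2\,\sup_x\sum_k|w(x-k)|.\tag{4.3}$$

**THEOREM 4.1.** *Let $d\ge0$, and let $\phi\in C^d$ and its first $d$ derivatives decrease faster than any power. Suppose that $f,f^{(d)}\in L^2$, $\ell\to\infty$ and $K2^{-\ell}\to\infty$. Put $\kappa=\sum_i(\int w_i)^2$. Then*
$$E(\hat I_{\ell,K}-I_d(f))^2=\Big(I_d(f)-\sum_{|k|\le K}a_{\ell k}^2\Big)^2+\frac{4+o(1)}n\operatorname{var}q(X_1)+(2+o(1))\,\kappa\|f\|_2^2\,\frac{2^{\ell(4d+1)}}{n^2}.$$

PROOF. By (4.3), the inner sum in (4.2) is at most $C\|w_i\|_1\|f\|_2^2$, which is summable in $i$. For fixed $i$ it tends to $(\int w_i)^2\|f\|_2^2$. This is a statement about Riemann sums when $f$ is continuous and $f$ and $w_i$ have compact support. The general case follows from (4.3) on approximating $f$ in $L^2$ and truncating $w_i$. Since $0\le EQ(X_1,X_2)\le I_d(f)$, the result follows from (4.1). □

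**Remarks:** Theorem 4.1 of Prakasa Rao (1999) asserts that $n(n-1)2^{-\ell(4d+2)}$ times the mean squared error tends to $(\int(\phi^{(d)})^2)^2$, for any $\ell\to\infty$ and a specified $K$ with $K2^{-\ell}\to\infty$. Since $\operatorname{var}q\le\operatorname{var}Q$, that quantity is $O(n2^{-\ell}+n^22^{-2\ell})$. It therefore tends to zero whenever $2^\ell/n\to\infty$. One source of the discrepancy is equation (4.19) of that paper, where the bracket in Lagrange's identity should be squared and the remainder subtracted. Variance calculations of the present kind are familiar for projection kernels (cf. Robins et al. (2016)).

We now turn to (3.4), with $\ell$ as in (3.3) and $K=\infty$. All estimates are uniform over $\mathcal F$. Put $M=\|f\|_\infty$ and
$$t_j(a)=\{2(M+a\eta)x_j/n\}^{1/2},\qquad\mathcal H=\{\lambda\in\Lambda:S_\lambda\le t_j(5)\}.$$
The nonrandom set $\mathcal H$ contains the coefficients that are too small to be found reliably. By (3.1),
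$$\tilde I_\rho-I_d(f)=(\hat I_{\ell,\infty}-E\hat I_{\ell,\infty})+Y_n-D_n,\tag{4.4}$$
where
$$Y_n=\sum_{\hat\Lambda}(\hat b_\lambda^2-b_\lambda^2)-\sum_{\Lambda\setminus(\mathcal H\cup\hat\Lambda)}b_\lambda^2,\qquad D_n=\sum_{\mathcal H\setminus\hat\Lambda}b_\lambda^2+\sum_{j>J}\sum_kb_{jk}^2.$$
Clearly
$$0\le D_n\le B_n(f):=\sum_{\mathcal H}b_\lambda^2+\sum_{j>J}\sum_kb_{jk}^2.$$
Since $t_j(5)\le C\epsilon$, relations (3.5) and (3.6) yield
$$\sum_{k:(j,k)\in\mathcal H}b_{jk}^2\le C\epsilon^{2-p}2^{j(2d-\sigma p)},\qquad\sum_kb_{jk}^2\le C2^{-2j(\sigma-d)}.\tag{4.5}$$

Consider the first term of (4.4). By (4.2) and (4.3), the degenerate part of its Hoeffding decomposition has variance $O(1/(n\log n))$. Its linear part is $2(-1)^d\xi(q)$, where
$$q=\sum_ka_{0k}\phi_{0k}^{(d)}+\sum_{0\le j<\ell}\sum_kb_{jk}\psi_{jk}^{(d)}.$$
The first sum is bounded in $L^2$, and level $j$ has $L^2$ norm at most $C2^{j(2d-\sigma)}$.

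Suppose that (A3) holds. Then $q\to f^{(2d)}$ in $L^2$. Moreover, (A3) is equivalent to $1-\frac p2+\frac{\sigma p-2d}{4d+1}>\frac12$. Together with (4.5), this gives
$$\begin{gathered}nE\big(\hat I_{\ell,\infty}-E\hat I_{\ell,\infty}-2(-1)^d\xi(f^{(2d)})\big)^2\to0,\\ \epsilon^{2-p}2^{\ell(2d-\sigma p)}=O(n^{-1/2-c}),\qquad B_n(f)=o(n^{-1/2}).\end{gathered}\tag{4.6}$$

Suppose that (A2) holds, and put
$$\rho_0=2(1-\theta)\in(0,1),\qquad\gamma_\rho=1+2\sigma(\rho-\rho_0)\quad(\rho_0\le\rho\le1).$$
Since $2\sigma<4d+1$,
$$\operatorname{var}\hat I_{\ell,\infty}\le Cn^{-1}2^{2\ell(2d-\sigma)}=o(n^{-\rho_0}).\tag{4.7}$$

Three further facts are proved in Sections 5, 6 and 7. First,
$$EY_n^2=\begin{cases}o(n^{-\rho})+o(\epsilon^{4(1-\theta)})&\text{under (A2)},\\ o(n^{-\rho})&\text{under (A3)}.\end{cases}\tag{4.8}$$
Second, under (A2) and for $\rho_0\le\rho\le1$,
$$\sup_{f\in\mathcal F}B_n(f)\le(1+o(1))\,\omega_n(\gamma_\rho).\tag{4.9}$$
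Third, assume (A2) and fix $\gamma\ge1$ and $0<\delta<\frac12$. There is a fixed $f_0\in\mathcal F\cap C_c^\infty$ and, for large $n$, there are $f_1,\dots,f_N\in\mathcal F$ such that
$$I_d(f_k)-I_d(f_0)\ge(1-\delta)\omega_n(\gamma),\qquad1\le k\le N.\tag{4.10}$$
If $P_k$ is the law of the sample under $f_k$ and $\bar P=N^{-1}\sum_{k\ge1}P_k$, then
$$\begin{aligned}&\|\bar P-P_0\|_{TV}\to0&&\text{if }\gamma=1,\\ &P_0(A_n)=O(n^{-(\gamma-1)/(2\sigma)})\ \text{ implies }\ \bar P(A_n)\to0&&\text{if }\gamma>1.\end{aligned}\tag{4.11}$$

These facts give the main results. For an estimator $\hat T_n$, write $\mathcal R(\hat T_n)=\sup_{f\in\mathcal F}E(\hat T_n-I_d(f))^2$.

**THEOREM 4.2.** *Suppose that (A1) and (A2) hold. Then, with the infimum taken over all estimators,*
$$\lim_{n\to\infty}\Big(\frac{\sigma n}{\log n}\Big)^{2(1-d/\sigma)}\inf_{\hat T_n}\mathcal R(\hat T_n)=\frac{\Omega^2}4.$$
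*The limit is attained by $\tilde I_{\rho_0}+\frac12\omega_n(1)$.*

PROOF. By (4.9), $|D_n-\frac12\omega_n(1)|\le(\frac12+o(1))\omega_n(1)$. By (4.7) and (4.8), the other terms of (4.4) are $o(\omega_n(1))$ in mean square norm. This proves the upper bound.

For the lower bound take $\gamma=1$, $\Delta=(1-\delta)\omega_n(1)$ and $u=\hat T_n-I_d(f_0)$. We have $u^2+(\Delta-u)_+^2\ge\Delta^2/2$. Hence (4.10) and (4.11) give
$$2\mathcal R(\hat T_n)\ge\int u^2dP_0+\int(\Delta-u)_+^2d\bar P\ge(1-o(1))\Delta^2/2.$$
Let $\delta\to0$. □

**THEOREM 4.3.** *Suppose that (A1) holds and $0<\rho\le1$.*

*(i) Under (A3), $\mathcal R(\tilde I_\rho)=O(n^{-\rho})$, and*
$$\sup_{f\in\mathcal F}\big|nE(\tilde I_1-I_d(f))^2-4\operatorname{var}f^{(2d)}(X_1)\big|\to0.$$

*(ii) Under (A2), if $\rho>\rho_0$, then $\mathcal R(\tilde I_\rho)/\omega_n(\gamma_\rho)^2\to1$.*

*(iii) Under (A2), if $\rho>\rho_0$ and $\hat T_n$ has mean squared error $O(n^{-\rho})$ at each fixed $f\in\mathcal F\cap C_c^\infty$, then*
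$$\liminf_{n\to\infty}\mathcal R(\hat T_n)/\omega_n(\gamma_\rho)^2\ge1.$$

PROOF. Part (i) follows from (4.4), (4.6) and (4.8).

For (iii), take $\gamma=\gamma_\rho$ and $A_n=\{\hat T_n-I_d(f_0)>\delta\omega_n(\gamma)\}$. Chebyshev's inequality gives
$$P_0(A_n)=O(n^{-(\rho-\rho_0)})=O(n^{-(\gamma-1)/(2\sigma)}),$$
so $\bar P(A_n)\to0$. Outside $A_n$, the error under each $f_k$, $k\ge1$, is at least $(1-2\delta)\omega_n(\gamma)$. Let $\delta\to0$.

The upper bound in (ii) follows from (4.4) and (4.7)–(4.9). Every $C_c^\infty$ density lies in a ball $\mathcal F(2d+1,2,L')$. Thus (i) shows that (iii) applies to $\tilde I_\rho$, and this gives the lower bound in (ii). □

**Remarks:** (a) The quantity $4\operatorname{var}f^{(2d)}(X_1)$ is the information bound of Bickel and Ritov (1988). Hence the single estimator $\tilde I_1$ is efficient under (A3). On every ball satisfying (A2), its risk is asymptotically $4(4d+1-2\sigma)^{2(1-d/\sigma)}$ times the minimax risk. By (iii), this factor cannot be reduced by an estimator with risk $O(1/n)$ at smooth compactly supported densities.

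(b) Under (A2), the estimator (3.2) has $\mathcal R\ge cn^{-8(\sigma-d)/(4\sigma+1)}$ for all $\ell,K$ allowed in Theorem 4.1. This exceeds the minimax risk by a power of $n$. To see this, fix a $C_c^\infty$ density $f_0$ with $[f_0]<L$. The variance at $f_0$ is at least $c2^{\ell(4d+1)}n^{-2}$. Next take $g\in C_c^\infty$ with $\int g=0$ and $\langle g^{(d)},\psi\rangle\ne0$, and place $g_{\ell k}$ where $f_0$ is bounded away from zero. At one of the densities $f_0\pm c2^{-\ell\sigma}g_{\ell k}$, the absolute bias is at least $b_{\ell k}^2\ge c2^{-2\ell(\sigma-d)}$. Minimizing over $\ell$ gives the claim.

(c) Let $d=1$, $s=2$ and $p=1$, so that $f'$ has total variation at most $L$. When $L=1$, the largest upward and downward slopes $a,a'$ satisfy $a+a'\le\frac12$ and $\frac12\|f\|_\infty^2(1/a+1/a')\le1$. Hence $H=\frac12$, with equality for the triangular density on $[-2,2]$. The minimax risk is asymptotic to
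$$\frac{64}{729}\,G^2L^3\Big(\frac{\log n}{3n}\Big)^{2/3},$$
where $G$ is the best constant in $\|g'\|_2^2\le G\|g\|_2^{2/3}\|g''\|_1^{4/3}$. The price of adaptation is $2^{8/3}$. By comparison, the risk of (3.2) is at least of order $n^{-4/7}$.

(d) Theorems 4.2 and 4.3 do not cover $2d/p\le\sigma\le2d+\frac12-\frac1{2p}$, which includes $p=2$, $s\le2d+\frac14$. For $p=1$ this gap is the single value $s=2d+\frac12$.

## 5. Proof of Equation (4.8)

Let $P^*$ be the law under which the sample is replaced by a Poisson process of intensity $nf$. We keep the divisor $n$ in $\xi$. If an event $A$ depends only on the points in a set $U$ with $\int_Uf\le\frac12$, then
$$P(A)\le CP^*(A).\tag{5.1}$$
Indeed, $P$ is $P^*$ conditioned on a total count of $n$, an event of probability at least $cn^{-1/2}$. The count outside $U$ is independent of the points in $U$ and takes each value with probability at most $Cn^{-1/2}$.

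Let $u$ be bounded, with $v=\int u^2f\le V$, and let $t>0$ satisfy $nt^2\ge2V$. Then
$$P^*(\xi(u)>t)\le\frac{2v}V\exp\Big\{-\frac{nt^2}{2V}\big(2-e^{t\|u\|_\infty/V}\big)\Big\}.\tag{5.2}$$
To prove this, put $\Phi(z)=e^z-1-z$ and $y=(nt^2/2V)e^{t\|u\|_\infty/V}$. The exponential formula for Poisson processes and the bound $\Phi(z)\le z^2e^{|z|}/2$ give
$$E^*\Phi(nt\xi(u)/V)\le e^{yv/V}-1\le(v/V)e^y.$$
Now apply Markov's inequality, using $\Phi\ge0$ and $\Phi(z)\ge e^z/2$ for $z\ge2$. The factor $v/V$ in (5.2) allows us to sum over the whole line without a tail condition on $f$.

Let $\mathcal U$ consist of the functions $\psi_\lambda^{(d)}$, $\lambda\in\Lambda$, and the indicators of the histogram bins, all normalized in $L^2$. They are bounded by $Cn^{1/4}$, and $\sum_{u\in\mathcal U}\int u^2f\le C\sqrt n$. Let $\mathcal E$ be the event that $|\xi(u)|\le n^{-1/2}\log n$ for all $u\in\mathcal U$. By (5.1) and (5.2) with $V=M+1$,
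$$P(\mathcal E^c)\le C\sqrt n\,e^{-c\log^2n}.$$
We always have $|Y_n|\le n^C$, because $\sum_k|\hat b_{jk}|\le C2^{j(d+1/2)}$. Thus $\mathcal E^c$ may be ignored.

On $\mathcal E$, the Hölder continuity of $f$ gives $|\hat M-M|\le Cn^{-1/4}\log n\le\eta$ for large $n$. Consequently
$$\hat S_\lambda>t_j(4)\ \Longrightarrow\ \lambda\in\hat\Lambda\ \Longrightarrow\ \hat S_\lambda>t_j(2).\tag{5.3}$$
Since $M\le C$, we also have $t_j(2)-t_j(1)\ge c\eta\epsilon$ and $1-t_j(4)/t_j(5)\ge c\eta$. We now bound the contribution of each $\lambda\in\Lambda$ to $Y_n$ on $\mathcal E$.

**Case (i).** Suppose $S_\lambda\ge\eta^2\epsilon$. If $\lambda\notin\mathcal H\cup\hat\Lambda$, then $Z_\lambda\ge S_\lambda-t_j(4)\ge c\eta S_\lambda$. Hence, by (3.5), the contribution of $\lambda$ is at most
$$C2^{2jd}(S_\lambda Z_\lambda+\eta^{-2}Z_\lambda^2)$$
in absolute value, whether or not $\lambda$ is selected.

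For $\|u\|_2=1$ and $\|u\|_\infty^2\le n$ we have $E\xi(u)^4\le Cn^{-2}$. Since $Z_\lambda^2$ is at most a sum of $(2R+1)^2+1$ such squares $\xi(u)^2$, it follows that $EZ_\lambda^4\le\beta n^{-2}$. Also $n^{-1/2}\le S_\lambda$ for large $n$. The contribution thus has mean square norm at most $\beta2^{2jd}S_\lambda n^{-1/2}$.

By (3.6), the sum of these $S_\lambda$ at level $j$ is at most $\beta\epsilon^{1-p}2^{-j\sigma p}$, and there are none unless $2^{j\sigma}\le\beta/\epsilon$. By Minkowski's inequality, the total has mean square norm at most
$$\frac{\beta\,\epsilon^{2-p}}{\sqrt{\log n}}\sum_{j\ge\ell,\ 2^{j\sigma}\le\beta/\epsilon}2^{j(2d-\sigma p)}.$$
Under (A2) this is at most $\beta(\log n)^{-1/2}\epsilon^{2(1-\theta)}=o(\epsilon^{2(1-\theta)})$. Under (A3) it is $o(n^{-1/2})$, by (4.6).

**Case (ii).** Suppose $S_\lambda<\eta^2\epsilon$. For large $n$ we have $\lambda\in\mathcal H$, so $\lambda$ contributes only if it is selected. By (5.3), selection forces $Z_\lambda>t_j(1)$. On $\mathcal E$ the contribution is at most $C2^{2jd}n^{-1}\log^2n$. The total is therefore at most
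$$C\,\frac{\log^2n}n\sum_{j=\ell}^J2^{2jd}N_j,\qquad N_j=\#\{k:Z_{jk}>t_j(1)\}.\tag{5.4}$$

The set $W$ has a $(1/\log n)$-net with at most $2+(3\log n)^{(2R+1)^2}$ elements. The maximum of $\xi(w_\lambda)$ over the net is at least $(1-1/\log n)Z_\lambda$. Apply (5.2) to each $u=w_\lambda$ from the net, with $V=M+\eta/2$ and $t=(1-1/\log n)t_j(1)$. Here
$$\frac{nt^2}{2V}\ge(1+c\eta)x_j,\qquad\frac{t\|u\|_\infty}V=O(n^{-1/5}),\qquad\frac vV\le\beta2^j\int_{U_\lambda}f,$$
where $U_\lambda=2^{-j}[k-\beta,k+\beta]$ contains all the supports. We have $\sum_k\int_{U_{jk}}f\le\beta$, and $\eta x_j\ge c\log n/R$ dominates the logarithm of the size of the net. Hence, for large $n$,
$$\pi_j:=\sum_kP^*(Z_{jk}>t_j(1))\le e^{-\sqrt{\log n}}\,2^je^{-x_j}\le e^{-\sqrt{\log n}}\min\{1,\ 2^{-4jd}n^{2-\rho}\}.$$

Under $P^*$, the variables $Z_{jk}$ and $Z_{jk'}$ are independent when $|k-k'|>\beta$. Applying (5.1) to each pair gives
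$$EN_j^2\le C(\beta\pi_j+\pi_j^2)\le\beta\pi_j.$$
The mean square norm of (5.4) is then at most $\beta(\log n)^3e^{-\sqrt{\log n}/2}n^{-\rho/2}=o(n^{-\rho/2})$.

The two cases together prove (4.8). □

## 6. Proof of Equation (4.9)

Put $e_n^2=\gamma_\rho\log n/(\sigma n)$ and $j_n=\sigma^{-1}\log_2(1/e_n)$. Take any sequence $f_n\in\mathcal F$. We must show that $\limsup B_n(f_n)/e_n^{2(1-\theta)}\le\Omega$. We start from a subsequence that realizes the upper limit, and pass to further subsequences without comment. In particular, let $\|f_n\|_\infty\to M_*$. If $j-j_n$ is bounded, the definition of $x_j$ gives
$$t_j(5)^2/e_n^2\to M_*.\tag{6.1}$$

**Reduction to finitely many coefficients.** Fix $\delta>0$. Note that $J-j_n\to\infty$, since $\sigma>1$. Use the first bound in (4.5) below $j_n$ and the second above it. For a large fixed $A$, the levels with $|j-j_n|>A$ then contribute at most $\delta e_n^{2(1-\theta)}$ to $B_n(f_n)$.

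On the other levels, the numbers $b_\lambda/e_n^{1-\theta}$ have bounded $\ell^p$ norm, by (3.6). As $p<2$, those below a small fixed size have sum of squares at most $\delta$, and the rest are bounded in number. Thus
$$B_n(f_n)\le2\delta e_n^{2(1-\theta)}+\sum_{\lambda\in\Gamma_n}b_\lambda^2,\tag{6.2}$$
where $\Gamma_n\subset\mathcal H$ has bounded cardinality and lies in the levels $|j-j_n|\le A$.

Split $\Gamma_n$ into groups $\nu=1,\dots,\nu_0$, placing two indices together when the distance between their positions $k2^{-j}$ is $O(2^{-j_n})$. Choose a member $(j_\nu,k_\nu)$ of each group, and put $h_\nu=2^{-j_\nu}$ and $y_\nu=k_\nu h_\nu$; these depend on $n$. We may assume that
$$|y_\nu-y_{\nu'}|/h_\nu\to\infty\quad(\nu\ne\nu'),\qquad h_\nu^\sigma/e_n\to\tau_\nu\in(0,\infty).$$
Within a group, the pairs $(j-j_\nu,\ k2^{-j}/h_\nu-k_\nu)$ range over a fixed finite set, so we may also assume that they do not depend on $n$.

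**Limits of the groups.** Let $F_{n\nu}(y)=h_\nu^{1/2-\sigma}f_n(y_\nu+h_\nu y)$. Then $[F_{n\nu}]\le L$, and Lemma 2.1 gives $|\langle F_{n\nu},\psi_{il}\rangle|\le C2^{-i\sigma}$ for all integers $i,l$. We may assume that each of these coefficients has a limit $c_{il}$.

We have $\langle f_n,w_{j_\nu k_\nu}\rangle=h_\nu^\sigma\langle F_{n\nu},w\rangle$ and $(j_\nu,k_\nu)\in\mathcal H$. Since $R\to\infty$, relation (6.1) shows that $g_\nu=\sum c_{il}\psi_{il}$ satisfies
$$\|g_\nu\|_2^2\le M_*/\tau_\nu^2.\tag{6.3}$$

Expand $F_{n\nu}-g_\nu\in L^2$ in wavelets. Each level tends to zero locally uniformly, together with its $m$-th derivative. By (2.1), level $i\ge0$ is bounded by $C2^{i(1/2-\sigma)}$, and the $m$-th derivative of level $i<0$ is bounded by $C2^{i(m+1/2-\sigma)}$. Both bounds are summable over their ranges. Subtracting the Taylor polynomial at zero of the sum of the negative levels, we obtain polynomials $p_{n\nu}$ of degree less than $m$ such that
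$$F_{n\nu}-p_{n\nu}\to g_\nu\quad\text{locally uniformly}.\tag{6.4}$$

Let $z_n$ be a maximum point of $f_n$. By the Arzelà–Ascoli theorem, $f_n(z_n+\cdot)$ converges locally uniformly to some $f_*\ge0$ with $\int f_*\le1$ and $f_*(0)=M_*$. We claim that these limits share the radius of the ball:
$$[f_*]^p+\sum_\nu[g_\nu]^p\le L^p.\tag{6.5}$$

**Case (i).** Suppose $s$ is not an integer. For fixed $T>1$ and large $n$, the boxes
$$\{|x-z_n|\le T,\ 1/T\le t\le T\},\qquad\{|x-y_\nu|\le Th_\nu,\ h_\nu/T\le t\le Th_\nu\}\quad(1\le\nu\le\nu_0)$$
are disjoint. Restrict the integral defining $[f_n]^p$ to them. By a change of variables and (6.4), the restricted integrals converge to those of $f_*$ and $g_\nu$ over $\{|x|\le T,\ 1/T\le t\le T\}$. Letting $T\to\infty$ gives (6.5).

**Case (ii).** Suppose $s$ is an integer. With $p'$ conjugate to $p$,
$$[f]=\sup\{\langle f^{(s)},w\rangle:w\in C_c^\infty,\ \|w\|_{p'}\le1\}.$$
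Take $w_0,\dots,w_{\nu_0}\in C_c^\infty$, supported in $[-T,T]$. Let $\chi_T=\chi(\cdot/T)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put
$$w(x)=w_0(x-z_n)\Big\{1-\sum_{\nu\ge1}\chi_T\Big(\frac{x-y_\nu}{h_\nu}\Big)\Big\}+\sum_{\nu\ge1}h_\nu^{-1/p'}w_\nu\Big(\frac{x-y_\nu}{h_\nu}\Big).$$
For large $n$, at most one of these $\nu_0+1$ terms is nonzero at any point. Hence $\|w\|_{p'}\le\|(\|w_\nu\|_{p'})_{\nu\ge0}\|_{\ell^{p'}}$.

Pair $w$ with $f_n^{(s)}$. The function $w_0(\cdot-z_n)$ gives $\langle f_*^{(s)},w_0\rangle$ in the limit. By (6.4), the terms of the last sum give $\langle g_\nu^{(s)},w_\nu\rangle$. Each cut-off term equals, apart from its sign,
$$h_\nu^{1/p'}w_0(y_\nu-z_n)\langle F_{n\nu}^{(s)},\chi_T\rangle+O(h_\nu).$$
The upper limit of its absolute value is at most $\|w_0\|_\infty\|g_\nu\|_2\|\chi_T^{(s)}\|_2=O(T^{1/2-s})$. Letting $T\to\infty$, we obtain
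$$\langle f_*^{(s)},w_0\rangle+\sum_{\nu\ge1}\langle g_\nu^{(s)},w_\nu\rangle\le L\,\|(\|w_\nu\|_{p'})_{\nu\ge0}\|_{\ell^{p'}}.$$
Duality gives (6.5), including the case $p=1$.

**Conclusion.** For $\lambda$ in group $\nu$,
$$b_\lambda=(-1)^dh_\nu^{\sigma-d}\langle F_{n\nu},\tilde\psi_\lambda^{(d)}\rangle,\qquad\tilde\psi_\lambda(y)=h_\nu^{1/2}\psi_\lambda(y_\nu+h_\nu y).$$
The functions $\tilde\psi_\lambda$ of a group are orthonormal and do not depend on $n$. Their $d$-th derivatives are orthogonal to $p_{n\nu}$. By (6.4), Bessel's inequality, (2.3) and (6.3),
$$\lim e_n^{-2(1-\theta)}\sum_{\Gamma_n}b_\lambda^2\le\sum_\nu\tau_\nu^{2(1-\theta)}\|g_\nu^{(d)}\|_2^2\le GM_*^{1-\theta}\sum_\nu[g_\nu]^{2\theta}.$$
Condition (A2) says that $2\theta>p$. Hence, by (2.3) and (6.5), the last expression is at most
$$GH^{1-\theta}[f_*]^\alpha\big(L^p-[f_*]^p\big)^{2\theta/p}\le\Omega.$$
Since $\delta$ in (6.2) is arbitrary, (4.9) follows. □

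## 7. Proof of Equations (4.10) and (4.11)

By Lemma 2.2 and dilation, we can choose a density $f_0\in C_c^\infty$, an interval $U$ on which $f_0\ge M_0>0$, a function $g\in C_c^\infty$ with $\int g=0$ and $\|g\|_2=1$, and a number $0<\tau<1$, such that
$$[f_0]^p+[g]^p<L^p,\qquad(\tau M_0)^{1-\theta}\|g^{(d)}\|_2^2>(1-\delta)\Omega.\tag{7.1}$$
Define $h$ by $h^{2\sigma}=\tau M_0\gamma\log n/(\sigma n)$. Choose $N\asymp1/h$ points $y_k$ so that the functions $g_k(x)=h^{\sigma-1/2}g((x-y_k)/h)$ have disjoint supports in $U$. Put $f_k=f_0+g_k$. For large $n$ these are densities, and $[g_k]=[g]$.

The seminorm is the $L^p$ norm of a derivative or of a weighted difference. Consider the set $|x-y_k|\le\sqrt h$, with the further restriction $t\le\sqrt h$ in the non-integer case. On this set the contribution of $f_0$ tends to zero, and off it the contribution of $g_k$ tends to zero, uniformly in $k$. Minkowski's inequality on the two parts gives
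$$[f_k]^p\le[f_0]^p+[g]^p+o(1).$$
Hence $f_k\in\mathcal F$ for large $n$. Furthermore,
$$I_d(f_k)-I_d(f_0)=h^{2(\sigma-d)}\|g^{(d)}\|_2^2+2(-1)^d\int f_0^{(2d)}g_k.$$
The last term is $O(h^{\sigma+1/2})=o(h^{2(\sigma-d)})$, because $\sigma<2d$. Now (7.1) gives (4.10).

Let $\mathcal L_k=dP_k/dP_0$. Note that $\log N\sim\log n/(2\sigma)$ and $\|g_k/f_0\|_\infty\to0$. Under $P_k$, the variable $\log\mathcal L_k$ has variance $O(\log n)$ and mean
$$(1+o(1))\frac n2\int\frac{g_k^2}{f_0}\le(\tau\gamma+o(1))\log N,$$
uniformly in $k$. Fix $\gamma'\in(\tau\gamma,\gamma)$. Chebyshev's inequality gives $\max_kP_k(\mathcal L_k>N^{\gamma'})\to0$.

Put $\mathcal L=N^{-1}\sum_k\mathcal L_k1\{\mathcal L_k\le N^{\gamma'}\}$. Then $\mathcal L\le d\bar P/dP_0$ and $E_0\mathcal L\to1$. For $k\ne k'$, disjointness of the supports and $\int g=0$ give $E_0\mathcal L_k\mathcal L_{k'}=1$. Therefore
$$E_0\mathcal L^2\le1+N^{\gamma'-1}.$$
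If $\gamma=1$, then $\mathcal L\to1$ in $L^2(P_0)$, and so $\|\bar P-P_0\|_{TV}\to0$.

If $\gamma>1$, the hypothesis on $A_n$ implies $P_0(A_n)=O(N^{1-\gamma})$, since $N\le Cn^{1/(2\sigma)}$. The Cauchy–Schwarz inequality then gives
$$\bar P(A_n)\le o(1)+\{P_0(A_n)(1+N^{\gamma'-1})\}^{1/2}\to0.$$
This proves (4.11). □

## References

Bickel, P.J. and Ritov, Y. (1988): Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A* **50**, 381–393.

Birgé, L. and Massart, P. (1995): Estimation of integral functionals of a density, *Ann. Statist.* **23**, 11–29.

Brown, L.D. and Low, M.G. (1996): A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* **24**, 2524–2535.

Cai, T.T. and Low, M.G. (2005): Nonquadratic estimators of a quadratic functional, *Ann. Statist.* **33**, 2930–2956.

Cai, T.T. and Low, M.G. (2006): Optimal adaptive estimation of a quadratic functional, *Ann. Statist.* **34**, 2298–2325.

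Cai, T.T. and Silverman, B.W. (2001): Incorporating information on neighbouring coefficients into wavelet estimation, *Sankhyā B* **63**, 127–148.

Daubechies, I. (1992): *Ten Lectures on Wavelets*, SIAM, Philadelphia.

DeVore, R.A. and Lorentz, G.G. (1993): *Constructive Approximation*, Springer, Berlin.

Donoho, D.L. (1994): Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields* **99**, 145–170.

Donoho, D.L. and Nussbaum, M. (1990): Minimax quadratic estimation of a quadratic functional, *J. Complexity* **6**, 290–323.

Durastanti, C. (2026): Adaptive estimation of Sobolev-type energy functionals on the sphere, arXiv:2602.04823.

Efromovich, S. and Low, M.G. (1996): On optimal adaptive estimation of a quadratic functional, *Ann. Statist.* **24**, 1106–1125.

Gayraud, G. and Tribouley, K. (1999): Wavelet methods to estimate an integrated quadratic functional: adaptivity and asymptotic law, *Statist. Probab. Lett.* **44**, 109–122.

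Gérard, P. (1998): Description du défaut de compacité de l'injection de Sobolev, *ESAIM Control Optim. Calc. Var.* **3**, 213–233.

Giné, E. and Nickl, R. (2008): A simple adaptive estimator of the integrated square of a density, *Bernoulli* **14**, 47–61.

Hall, P. and Marron, J.S. (1987): Estimation of integrated squared density derivatives, *Statist. Probab. Lett.* **6**, 109–115.

Ingster, Yu.I. and Suslina, I.A. (2000): Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies, *ESAIM Probab. Statist.* **4**, 53–135.

Jaffard, S. (1999): Analysis of the lack of compactness in the critical Sobolev embeddings, *J. Funct. Anal.* **161**, 384–396.

Klemelä, J. (2006): Sharp adaptive estimation of quadratic functionals, *Probab. Theory Related Fields* **134**, 539–564.

Korostelev, A.P. (1993): An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Teor. Veroyatnost. i Primenen.* **38**, 875–882.

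Korostelev, A. and Nussbaum, M. (1999): The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli* **5**, 1099–1118.

Laurent, B. (1997): Estimation of integral functionals of a density and its derivatives, *Bernoulli* **3**, 181–211.

Laurent, B. (2005): Adaptive estimation of a quadratic functional of a density by model selection, *ESAIM Probab. Statist.* **9**, 1–18.

Prakasa Rao, B.L.S. (1999): Estimation of the integrated squared density derivatives by wavelets, *Bull. Inform. Cybernet.* **31**, 47–65.

Robins, J.M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016): Asymptotic normality of quadratic estimators, *Stochastic Process. Appl.* **126**, 3733–3759.
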